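\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\rank}{rank}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\B{\mathcal{B}}

\title{Two-sided Matrix Regression with Arbitrary Designs:\\ Eight Moments Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study prediction in the two-sided matrix regression model $Y_t=A^*X_tB^*+E_t$, $t=1,\ldots,T$. For one observation and sub-Gaussian noise, Bettache and Butucea proved an oracle inequality with leading constant 9. We prove a rank-adaptive oracle inequality with leading constant 1, for any $T$ and any design matrices, when the noise entries have only eight moments. Its remainder has the order of the dimension $d$ of the model, with no logarithmic factor, and is minimax optimal for every design. The exponent eight is exact: with $2<\nu<8$ moments, the minimax risk for the worst design has order $d^{8/\nu}$, and our predictor attains it. We also give a version for an unknown noise level.
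\end{abstract}

\section{Introduction}

Many data sets consist of a series of tables, such as indicators by country or sales by store and product, each to be predicted from a table of covariates. Two-sided regression does so with one matrix acting on the rows and another on the columns. In such applications the covariates are seldom chosen by the statistician and may be nearly collinear, and the errors often have heavy tails. We determine how much integrability of the noise is needed to predict at the Gaussian rate when nothing is assumed about the covariates.

{\bf Model.} Let $X_1,\ldots,X_T\in\R^{m\times q}$ be deterministic and not all zero. We observe the $n\times p$ matrices
\begin{equation}\label{eq:model}
Y_t=M_t^*+E_t,\qquad t=1,\ldots,T.
\end{equation}
The {\bf two-sided matrix regression (2MR)} model is $M_t^*=A^*X_tB^*$, with $A^*\in\R^{n\times m}$ and $B^*\in\R^{q\times p}$. Our oracle inequalities allow any deterministic means $M_t^*$. We identify $T$-tuples such as $Y$, $M^*$ and $E$ with vectors of $\R^N$, $N=npT$, and write $AXB=(AX_tB)_{t\le T}$. The loss is $\|\hat M-M^*\|^2=\sum_t\|\hat M_t-M_t^*\|_F^2$. For $1\le r\le n\wedge m$ and $1\le s\le p\wedge q$, put
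$$
V_{r,s}=\{AXB:\ \rank A\le r,\ \rank B\le s\},\qquad
\B_{r,s}=\inf_{M\in V_{r,s}}\|M^*-M\|^2,
$$
and let $d_{r,s}$ be the dimension of $V_{r,s}$. It is at most $r(n+m-r)+s(p+q-s)$ and can be much smaller.

Let $\xi_1,\ldots,\xi_N$ be the entries of $E$ in some fixed order. For $\nu\ge2$, our noise assumption is
\begin{equation}\tag{$\mathrm M_\nu$}
\E[\xi_i\mid\xi_1,\ldots,\xi_{i-1}]=0,\qquad
\E[|\xi_i|^\nu\mid\xi_1,\ldots,\xi_{i-1}]\le\sigma^\nu,\qquad i\le N.
\end{equation}
It holds for independent centered entries with bounded $\nu$-th moments. They need not be symmetric or identically distributed. For comparison with earlier work we also consider
\begin{equation}\tag{G}
\E\exp\langle E,v\rangle\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v\in\R^N.
\end{equation}

Bettache and Butucea \cite{BB} treat $T=1$ with independent sub-Gaussian entries. Their main results (Theorems 2.1 and 2.3) bound the loss by 9 times the approximation error plus a term of order $\sigma^2r(n+p)$, first for a given rank $r$ and then adaptively. When $T=1$, the model consists of all matrices of bounded rank and least squares is a truncated SVD, as in reduced rank regression \cite{BSW,Giraud,BW}. The noise then enters only through its operator norm. Consequently four moments are enough for independent entries \cite{Latala}, and nuclear norm penalization gives leading constant 1 \cite{KLT}. For one-sided regression with an arbitrary design, the required operator norm bound holds under $4+\varepsilon$ moments \cite{Vershynin}.

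For $T\ge2$ this reduction fails, because the $X_t$ have no common SVD. The model and its autoregressive version have been studied asymptotically in \cite{DC,CXY}. Finite-sample estimation bounds under identifiability constraints and Gaussian noise are given in \cite{Bettache}. The closest result that we know for arbitrary designs concerns trace regression: Law, Ritov, Zhang and Zhu \cite{LRZZ} show that rank-constrained least squares is optimal up to a logarithmic factor under light-tailed noise. The covering bounds for polynomial images in \cite{ZK} are relevant to such problems and also contain logarithmic factors. Heavy tails have been handled by truncation, for random designs and under conditions that bound the signal \cite{FWZ}. Finally, for one particular design and $r=s=1$, the stochastic term of our problem is the injective norm of a random tensor; see \cite{DM,LP,LL} for recent bounds on that norm.

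{\bf Contributions.} In Section~\ref{sec:rank} we construct a predictor which, under $(\mathrm M_8)$, satisfies
\begin{equation}\label{eq:intro}
\E\|\hat M-M^*\|^2\le\min_{r,s}\left\{\B_{r,s}+C\sigma^2d_{r,s}\right\}
\end{equation}
for every $T$, every design and every $M^*$, with $C$ an absolute constant. We give deviation bounds for all $\nu\ge2$ and under (G), and a version that does not use $\sigma$. In Section~\ref{sec:lower} we show that $\sigma^2d_{r,s}$ is the minimax rate for each design, and that no predictor satisfies \eqref{eq:intro} for all designs under $(\mathrm M_\nu)$ with $\nu<8$. The proofs are in Section~\ref{sec:proofs}. The main new step is Theorem~\ref{th:noise}(a), which replaces the operator norm bound. Its critical case $\nu=8$ requires a combinatorial property of the two-sided model, Lemma~\ref{lem:family}.

The results have two limitations. They apply conditionally to designs independent of the noise, but not to autoregressions. Also, unlike those of \cite{BB}, our predictors have no closed form. For general $T$, least squares already includes best rank-one tensor approximation, which is NP-hard \cite{HL}.

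{\bf Notations.} We write $[k]=\{1,\ldots,k\}$, and $\wedge$, $\vee$ for minimum and maximum. The standard basis of $\R^N$ is $(\mathbf e_i)$. Each position $i\in[N]$ belongs to one of the $n$ rows. A matrix $G\in\R^{n\times n}$ acts on $\R^N$ by $GM=(GM_t)_{t\le T}$, and right multiplication is defined in the same way. For $x\in\R^N$ and $I\subset[N]$, let $x_I=\prod_{i\in I}x_i$. For $V\subset\R^N$, let $\overline V$ be its closure and $\Sp(V)=\{v/\|v\|:v\in V,\ v\ne0\}$. The constant $C$ is absolute and $C_\nu$ depends only on $\nu$; both may change from line to line. Throughout,
$$
\omega=1\vee\frac8\nu\ \text{ under }(\mathrm M_\nu),\qquad \omega=1\ \text{ under (G)},\qquad
D=np\cdot\dim\operatorname{span}(X_1,\ldots,X_T).
$$

\section{Rank penalized learning}\label{sec:rank}

We first describe $d_{r,s}$ and bound the correlation of the noise with the model. We then treat known ranks, unknown ranks and an unknown noise level. Minimizers are always chosen measurably.

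\subsection{Dimension and stochastic term}

The set $V_{r,s}$ is the image of the polynomial map of degree four
\begin{equation}\label{eq:Phi}
\Phi(A_1,A_2,B_1,B_2)=A_1A_2XB_1B_2,
\end{equation}
whose arguments have sizes $n\times r$, $r\times m$, $q\times s$ and $s\times p$. Its dimension $d_{r,s}$ is the maximal rank of the Jacobian of $\Phi$. It can therefore be computed, almost surely, from the Jacobian at one Gaussian point. Up to a factor 2, it is the dimension of the larger of the two one-sided problems in which a factor is known. To state this, let $g(r;a,b)=k(a+b-k)$ with $k=r\wedge a\wedge b$, the dimension of the set of $a\times b$ matrices of rank at most $r$.

\begin{proposition}\label{prop:dim}
Let
$$
\alpha_s=\max_{\rank B\le s}\rank[X_1B\cdots X_TB],\qquad
\beta_r=\max_{\rank A\le r}\rank[(AX_1)^\top\cdots(AX_T)^\top].
$$
Then $g(r;n,\alpha_s)\vee g(s;p,\beta_r)\le d_{r,s}\le g(r;n,\alpha_s)+g(s;p,\beta_r)$. If $T=1$, then $d_{r,s}=g(r\wedge s\wedge\rank X_1;n,p)$.
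\end{proposition}

For $M_0\in\R^N$, the stochastic term is
$$
W_{r,s}(M_0)=0\vee\sup\{\langle E,x\rangle:\ x\in\Sp(V_{r,s}-M_0)\}.
$$
By continuity, $\langle E,M-M_0\rangle\le W_{r,s}(M_0)\|M-M_0\|$ for all $M\in\overline V_{r,s}$.

\begin{theorem}\label{th:noise}
Fix $M_0\in\R^N$ and $\delta\in(0,1)$.

(a) For each $\nu\ge2$ there is a constant $\Gamma_\nu$, depending only on $\nu$, such that under $(\mathrm M_\nu)$, with probability at least $1-\delta$,
$$
4W_{r,s}(M_0)^2\le\Gamma_\nu\sigma^2\left\{d_{r,s}^{\,\omega}+(D/\delta)^{2/\nu}\right\}\quad\text{for all }(r,s).
$$

(b) Under (G), with probability at least $1-\delta$,
$$
4W_{r,s}(M_0)^2\le48\sigma^2d_{r,s}+16\sigma^2\log(e/\delta)\quad\text{for all }(r,s).
$$
\end{theorem}

Lemma~\ref{lem:R} below gives $D\le2d_{r,s}^4$, and hence
\begin{equation}\label{eq:D}
D^{2/\nu}\le2d_{r,s}^{\,\omega}\quad\text{for all }(r,s).
\end{equation}
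At a fixed confidence level, the bound in (a) thus has order $\sigma^2d_{r,s}$ as soon as $\nu\ge8$.

\subsection{Prediction for given ranks}

Let $\hat M_{r,s}$ minimize $\|Y-M\|^2$ over $\overline V_{r,s}$. The closure ensures that a minimizer exists. For $T=1$ and $r=s\le\rank X_1$, this is the predictor of \cite[Corollary 2.2]{BB}.

\begin{corollary}\label{cor:fixed}
Let $\Delta_{r,s}$ be the right-hand side in Theorem~\ref{th:noise}(a) under $(\mathrm M_\nu)$, or in Theorem~\ref{th:noise}(b) under (G). With probability at least $1-\delta$,
$$
\|\hat M_{r,s}-M^*\|\le\sqrt{\B_{r,s}}+\sqrt{\Delta_{r,s}}.
$$
\end{corollary}

{\bf Remark.} For the squared loss, no predictor with values in $\overline V_{r,s}$ can have leading constant 1 and a remainder free of $M^*$. Take $T=1$, $n=p=2$, $X_1=I_2$, $r=s=1$ and $\mathcal N(0,\sigma^2)$ noise. For $a>0$, the means $M'=\operatorname{diag}(a+\sigma,a)$ and $M''=\operatorname{diag}(a,a+\sigma)$ both have $\B_{1,1}=a^2$. Every $F$ of rank at most one satisfies
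$$
\|F-M'\|^2+\|F-M''\|^2\ge2\|F-(a+\sigma/2)I_2\|^2\ge2a^2+2a\sigma.
$$
The total variation distance between the two laws is below 1 and does not depend on $a$. So, under one of them, the loss exceeds $\B_{1,1}$ by at least $a\sigma$ with probability bounded away from zero.

\subsection{Rank-adaptive prediction}

In view of this remark, we average two fits. For $F\in\bigcup_{r,s}\overline V_{r,s}$, let $d(F)=\min\{d_{r,s}:F\in\overline V_{r,s}\}$. Given $\lambda\ge0$, let $(\hat F,\hat G)$ minimize
\begin{equation}\label{eq:crit}
\Big\|Y-\frac{F+G}2\Big\|^2+\frac18\|F-G\|^2+\frac\lambda2\left\{d(F)^\omega+d(G)^\omega\right\}
\end{equation}
over all such $F$ and $G$, and put $\hat M_\lambda=(\hat F+\hat G)/2$. The criterion is coercive and lower semicontinuous, so its minimum is attained. This is a two-point form of $Q$-aggregation \cite{DRZ}, related to the star and midpoint estimators of \cite{Audibert,KRV}. The following is our main result.

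\begin{theorem}\label{th:main}
Let $T$, the design and $M^*$ be arbitrary, and let $\delta\in(0,1)$.

(a) Assume $(\mathrm M_\nu)$ and $\lambda\ge\Gamma_\nu\sigma^2$. With probability at least $1-\delta$,
$$
\|\hat M_\lambda-M^*\|^2\le\min_{r,s}\left\{\B_{r,s}+\lambda d_{r,s}^{\,\omega}\right\}+\Gamma_\nu\sigma^2(D/\delta)^{2/\nu}.
$$
If $\nu>2$, then also
$$
\E\|\hat M_\lambda-M^*\|^2\le\min_{r,s}\left\{\B_{r,s}+\Big(\lambda+\frac{2\nu}{\nu-2}\Gamma_\nu\sigma^2\Big)d_{r,s}^{\,\omega}\right\}.
$$

(b) Assume (G) and $\lambda\ge48\sigma^2$. With probability at least $1-\delta$,
$$
\|\hat M_\lambda-M^*\|^2\le\min_{r,s}\left\{\B_{r,s}+\lambda d_{r,s}\right\}+16\sigma^2\log(e/\delta).
$$
\end{theorem}

The choice $\nu=8$, $\lambda=\Gamma_8\sigma^2$ gives \eqref{eq:intro}. For $T=1$, part (b) gives an inequality of the form of \cite[Theorem 2.3]{BB} with 1 in place of 9. In addition, the tuning does not depend on the confidence level, and the deviation term is not multiplied by the rank.

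\subsection{Data-driven rank-adaptive prediction}

Suppose that $(\mathrm M_\nu)$ holds with $\nu\ge8$ and $\sigma$ unknown, and that
\begin{equation}\label{eq:var}
\E[\xi_i^2\mid\xi_1,\ldots,\xi_{i-1}]\ge\vartheta\sigma^2,\qquad i\le N,
\end{equation}
for a known $\vartheta\in(0,1]$. For i.i.d.\ entries, this amounts to a known bound on the standardized $\nu$-th moment. Given maximal ranks $(\bar r,\bar s)$, define
$$
\hat\sigma^2=\frac4{\vartheta N}\|Y-\hat M_{\bar r,\bar s}\|^2,\qquad\hat\lambda=\Gamma_\nu\hat\sigma^2.
$$

\begin{theorem}\label{th:data}
Assume in addition that $\Gamma_\nu\{d_{\bar r,\bar s}+(D/\delta)^{2/\nu}\}\le\vartheta N$. With probability at least $1-2\delta-4/(\vartheta^2N)$,
\begin{align*}
\|\hat M_{\hat\lambda}-M^*\|^2\le{}&\min_{r\le\bar r,\,s\le\bar s}\left\{\Big(1+\frac{8\Gamma_\nu d_{r,s}}{\vartheta N}\Big)\B_{r,s}+\frac{16\Gamma_\nu}{\vartheta}\sigma^2d_{r,s}\right\}\\
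&+\Gamma_\nu\sigma^2(D/\delta)^{2/\nu}.
\end{align*}
\end{theorem}

The remainder involves the oracle ranks. That of \cite[Theorem 2.7]{BB}, which does not assume \eqref{eq:var}, involves the maximal rank.

\section{Lower bounds}\label{sec:lower}

The \emph{coordinate design} has $T=mq$, and its matrices $X_t$ form the standard basis of $\R^{m\times q}$. For this design, $V_{1,1}$ is the set of $n\times m\times q\times p$ tensors of rank at most one. Hence $d_{1,1}=n+m+p+q-3$ and $D=N$.

\begin{theorem}\label{th:lower}
Let $\hat M=\hat M(Y)$ be any predictor.

(a) For every design, every $(r,s)$ and i.i.d.\ $\mathcal N(0,\sigma^2)$ noise,
$$
\sup_{M^*\in V_{r,s}}\E\|\hat M-M^*\|^2\ge\sigma^2d_{r,s}.
$$

(b) For the coordinate design, $\nu\ge2$ and $\delta\in(0,1/8]$, there is a symmetric i.i.d.\ noise satisfying $(\mathrm M_\nu)$, whose law does not depend on $\hat M$, such that
$$
\sup_{M^*\in V_{1,1}}\P\left(\|\hat M-M^*\|^2\ge\frac{\sigma^2}4\Big(\frac D{4\delta}\Big)^{2/\nu}\right)\ge\delta.
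$$
\end{theorem}

Part (b) shows that the deviation term in Theorem~\ref{th:main}(a) cannot be improved in general, even by a robust procedure that knows the noise law. Define the minimax risk
$$
\mathfrak R_\nu(r,s)=\inf_{\hat M}\ \sup_{M^*\in V_{r,s}}\ \sup_{E\text{ satisfying }(\mathrm M_\nu)}\E\|\hat M-M^*\|^2.
$$

\begin{corollary}\label{cor:threshold}
If $\nu\ge8$, then for every design and every $(r,s)$,
$$
\nu^{-1}\sigma^2d_{r,s}\le\mathfrak R_\nu(r,s)\le C_\nu\sigma^2d_{r,s}.
$$
If $2<\nu<8$, then $\mathfrak R_\nu(r,s)\le C_\nu\sigma^2d_{r,s}^{8/\nu}$ for every design. If $2\le\nu<8$, the coordinate design with $n=m=p=q$ has $\mathfrak R_\nu(1,1)\ge C^{-1}\sigma^2d_{1,1}^{8/\nu}$. Thus the Gaussian rate is attainable uniformly over designs if and only if $\nu\ge8$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

{\bf Basic facts.} Dimension is understood in the sense of semi-algebraic sets \cite{BCR}. It is monotone under inclusion, additive for Cartesian products, and does not increase under polynomial maps. The dimension of the image of a polynomial map is the maximal rank of its Jacobian.

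Call $V\subset\R^N$ a \emph{$(\kappa,d)$-set} if it has dimension at most $d$ and is the image of a Euclidean space under a polynomial map of degree at most $\kappa$. Every translate of $V_{r,s}$ is a $(4,d_{r,s})$-set. All the $V_{r,s}$ lie in the $D$-dimensional linear space
$$
\mathcal L=\{(\mathcal T(X_t))_{t\le T}:\ \mathcal T:\R^{m\times q}\to\R^{n\times p}\text{ linear}\}.
$$
The Hilbert function $H_V(k)$ is the dimension of the space of restrictions to $V$ of polynomials of degree at most $k$.

The next two lemmas are standard in nature. Bounding a supremum through the dimension of a space of polynomials is an idea of Barvinok \cite{Barvinok}; see also \cite{LN,DM}.

\begin{lemma}\label{lem:hilbert}
If $V$ is a $(\kappa,d)$-set with $d$ an integer, then for $k\ge1$,
$$
H_V(k)\le\binom{d+\kappa k}{\kappa k}\le\{e(1+d/k)\}^{\kappa k}.
$$
\end{lemma}

\begin{proof}
Let $V$ be the image of $\Psi$, whose Jacobian has maximal rank $d'\le d$ at $\theta_0$. Let $L$ be an affine space of dimension $d'$ through $\theta_0$, complementary to the kernel of that Jacobian. By the constant rank theorem, $\Psi(U)\subset\Psi(L)$ for some neighborhood $U$ of $\theta_0$. If a polynomial $Q$ vanishes on $\Psi(L)$, then $Q\circ\Psi$ vanishes on $U$, hence everywhere. So the map $Q|_V\mapsto(Q\circ\Psi)|_L$ is injective. Its values are polynomials of degree at most $\kappa k$ in $d'$ variables.
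\end{proof}

\begin{lemma}\label{lem:sup}
Let $\mu$ be a measure, and let $f(w,x)$ be measurable in $w$ and a homogeneous polynomial of degree $k$ in $x$. Then
$$
\int\sup_{x\in\Sp(V)}f(w,x)^2\,d\mu(w)\le H_V(k)\sup_{x\in\Sp(V)}\int f(w,x)^2\,d\mu(w).
$$
\end{lemma}

\begin{proof}
Assume that the right-hand side is finite. Expanding $f(w,\cdot)|_V$ in a basis shows that the functions $f(\cdot,v)$, $v\in V$, span a space of dimension at most $H_V(k)$. By homogeneity, this space contains $f(\cdot,x)$ for $x\in\Sp(V)$. Take a basis $(\phi_l)$ of it that is orthogonal in $L^2(\mu)$, with norms 0 or 1. Outside one null set, Cauchy--Schwarz gives $f(w,x)^2\le\|f(\cdot,x)\|_{L^2(\mu)}^2\sum_l\phi_l(w)^2$ for all $x\in\Sp(V)$. Take the supremum and integrate.
\end{proof}

\begin{lemma}\label{lem:R}
Let $\mathcal R=\{(r,s):d_{r,s}\ge rn\vee sp\}$. Each $V_{r,s}$ is the union of the sets $V_{r',s'}$ with $(r',s')\in\mathcal R$, $r'\le r$ and $s'\le s$. Moreover $(1,1)\in\mathcal R$, and $rsD\le2d_{r,s}^4$ for $(r,s)\in\mathcal R$.
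\end{lemma}

\begin{proof}
Let $M=AXB\in V_{r,s}$ be nonzero. Let $P$ and $Q$ be the orthogonal projections on the spans of all the columns and of all the rows of $M_1,\ldots,M_T$. Their ranks satisfy $r'\le r$ and $s'\le s$, and $M=(PA)X(BQ)\in V_{r',s'}$. The set $V_{r',s'}$ contains the linear spaces $\{GM:G\in\R^{n\times n}\}$ and $\{MG:G\in\R^{p\times p}\}$, of dimensions $r'n$ and $s'p$. Hence $(r',s')\in\mathcal R$. Since $V_{1,1}\ne\{0\}$, this also gives $(1,1)\in\mathcal R$, which covers $M=0$.

Let $d=d_{r,s}$ and $\tau=D/(np)$. The set $Z=\{(a^\top X_tb)_{t\le T}:a\in\R^m,b\in\R^q\}$ is a coordinate projection of $V_{r,s}$, so it is a $(2,d)$-set. It contains 0 and spans a space of dimension $\tau$. Therefore $\tau+1=H_Z(1)\le\binom{d+2}2$, and $\tau\le2d^2$. For $(r,s)\in\mathcal R$ we obtain $rsD=(rn)(sp)\tau\le2d^4$.
\end{proof}

Since $d_{r,s}$ is nondecreasing in $r$ and $s$, Lemma~\ref{lem:R} reduces Theorem~\ref{th:noise} to pairs in $\mathcal R$. In its proof we take $\sigma=1$, by scaling.

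\subsection{Proof of Theorem~\ref{th:noise}(a)}

High moments of $\langle E,x\rangle$ need not exist, so we apply Lemma~\ref{lem:sup} to polynomials in which each $\xi_i$ has degree at most one. Step 1 controls the sum of the terms $\xi_ix_i$ after truncation. Steps 2--4 control the large terms, and Step 5 combines the two bounds. Successive conditioning gives $\E|\xi_I|^\nu\le1$ for all $I\subset[N]$. Also, $(\mathrm M_\nu)$ implies $(\mathrm M_{\nu'})$ for $2\le\nu'\le\nu$.

\medskip
\noindent{\bf Step 1: the truncated sum.} This step needs only two moments. The logarithmic bound on the truncation is in the spirit of Catoni \cite{Catoni}.

\begin{lemma}\label{lem:trunc}
Let $V$ be a $(4,d)$-set and $K\ge d\ge1$. With probability at least $1-e^{-K}$, for all $x\in\Sp(V)$ and $0<\rho\le\sqrt K$,
$$
\sum_{i\le N}\min(\xi_ix_i,1/\rho)\le36K/\rho.
$$
\end{lemma}

\begin{proof}
Let $S_k(x)=\sum_{|I|=k}\xi_Ix_I$, with $S_0=1$, and let $S_k^{(i)}$ be the same sum restricted to $I\subset[i]$. We have $S_k^{(i)}=S_k^{(i-1)}+\xi_ix_iS_{k-1}^{(i-1)}$. By $(\mathrm M_2)$,
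$$
\E(S_k^{(i)})^2\le\E(S_k^{(i-1)})^2+x_i^2\,\E(S_{k-1}^{(i-1)})^2.
$$
Induction gives $\E S_k(x)^2\le\sum_{|I|=k}x_I^2\le1/k!$ for unit $x$. Lemmas~\ref{lem:hilbert} and~\ref{lem:sup} then yield $\E\sup_{x\in\Sp(V)}S_k(x)^2\le2^{d+4k}/k!$.

Put $\Xi=\sum_{k\ge0}K^{k/2}\sup_{x\in\Sp(V)}|S_k(x)|$. By Cauchy--Schwarz with weights $2^{-k}$,
$$
\E\,\Xi\le2^{d/2}\sum_{k\ge0}\frac{(16K)^{k/2}}{\sqrt{k!}}\le2^{(d+1)/2}e^{16K}\le e^{17K}.
$$
So $\Xi\le e^{18K}$ with probability at least $1-e^{-K}$.

Let $\zeta=\exp(\pi\sqrt{-1}/3)$. For every real $y$,
$$
\min(y,1)\le\log(1+y+y^2)=2\log|1+\zeta y|,
$$
because $e^y\le1+y+y^2$ for $y\le1$, and $\log3>1$. Therefore
\begin{align*}
\sum_i\min(\rho\xi_ix_i,1)&\le2\log\Big|\prod_i(1+\zeta\rho\,\xi_ix_i)\Big|\\
&=2\log\Big|\sum_k(\zeta\rho)^kS_k(x)\Big|\le2\log\Xi\le36K.
\end{align*}
Divide by $\rho$.
\end{proof}

\noindent{\bf Step 2: products of coordinates.} Apply Lemma~\ref{lem:sup} to $f(I,x)=x_I$ and the counting measure on the sets of size $k$. For any $V$, this gives
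\begin{equation}\label{eq:lev}
\sum_{|I|=k}\ \sup_{x\in\Sp(V)}x_I^2\le\frac{H_V(k)}{k!}\le H_V(k)\Big(\frac ek\Big)^k.
\end{equation}
We use this in two ways. First, say that $J\subset[N]$ is \emph{$b$-large for $V$} if some $x\in\Sp(V)$ has $x_i^2\ge b$ for all $i\in J$. Such a set contributes at least $b^{|J|}$ to the sum in \eqref{eq:lev}. For a $(\kappa,d)$-set $V$, it follows that
\begin{equation}\label{eq:count}
\#\{J:\ |J|=j,\ J\text{ is $b$-large for }V\}\le\Big[\{e(1+d/j)\}^\kappa\,\frac e{jb}\Big]^j.
\end{equation}

Second, for $0<\gamma\le1$, let $\Theta_{k,\gamma}(V)$ be the supremum of $|\xi_Ix_I|^\nu$ over all $x\in\Sp(V)$ and $|I|=k$ with $x_I^2\le(\gamma/k)^k$, or 0 if there are none. Each such term is at most $|\xi_I|^\nu(\gamma/k)^{k(\nu-2)/2}\sup_{x\in\Sp(V)}x_I^2$. Summing over $I$ and using \eqref{eq:lev},
\begin{equation}\label{eq:prod}
\E\,\Theta_{k,\gamma}(V)\le H_V(k)\left(e\,\gamma^{(\nu-2)/2}k^{-\nu/2}\right)^k.
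\end{equation}
For $\gamma=1$ the constraint on $x_I$ always holds, by the arithmetic--geometric mean inequality.

\medskip
\noindent{\bf Step 3: large sets in the two-sided model.} At $\nu=8$, inequality \eqref{eq:prod} with $\gamma=1$ bounds the $k$-th largest of the $|\xi_ix_i|$ by $C\sqrt d/k$. Summing over $k\le d$ would cost a factor $\log d$. The next lemma removes that loss: it improves the power $(d/k)^4$ coming from \eqref{eq:count} when $k$ is far from both 1 and $d$. Its second case uses Maurey's sampling argument \cite{Pisier}. A related sparsification appears in Tikhomirov's work on heavy-tailed covariance matrices \cite{Tikhomirov}.

\begin{lemma}\label{lem:family}
Let $(r,s)\in\mathcal R$, $d=d_{r,s}$ and $V=V_{r,s}-M_0$. Let $k\in[d]$ and $\gamma\in(0,1]$ satisfy $\gamma k\ge144$. Put $u=d/k$, $\Lambda=k\wedge u$ and $j=\lceil\gamma k/36\rceil$. There is a deterministic family $\mathcal F$ of subsets of $[N]$ of size $j$, with
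$$
|\mathcal F|\le\left(C\gamma^{-15}u^4/\Lambda\right)^j,
$$
such that every set of size $2k$ that is $(\gamma/k)$-large for $V$ contains a member of $\mathcal F$.
\end{lemma}

\begin{proof}
Put $b=\gamma/k$, $\ell=\lfloor j/4\rfloor$ and $\eta=\gamma\ell/(4k)$. Since $4\le j\le k$, we have $\ell\ge j/8\ge\gamma k/288$. Hence
\begin{equation}\label{eq:sizes}
\frac dj\le\frac d\ell\le\frac{Cu}\gamma,\qquad
\frac1{jb}\le\frac1{\ell b}\le\frac C{\gamma^2},\qquad
1\le\frac1\eta\le\frac C{\gamma^2}.
\end{equation}
Let $I$ be a $b$-large set of size $2k$, with witness $x=(M-M_0)/\|M-M_0\|$. Write $M=AXB$ with $\rank A\le r$ and $\rank B\le s$. Let $P$ be the orthogonal projection of $\R^n$ on the column space of $A$. Call a row $a\in[n]$ \emph{influential} if $P_{aa}>\eta$. As the trace of $P$ is at most $r$, there are at most $r/\eta$ influential rows. At least one of the following cases occurs.

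\smallskip
\emph{Case 1: at least $k$ positions of $I$ lie in influential rows.} Let $J$ consist of $j$ of these positions. Their rows are contained in a set $R\subset[n]$ of size $n_0=j\wedge\lfloor r/\eta\rfloor\wedge n$. Let $\mathbf 1_R$ be the coordinate projection of $\R^n$ on $R$, and put
$$
U_R=\{\mathbf 1_R(A'XB'-M_0):\ A'\in\R^{n\times m},\ \rank B'\le s\}.
$$
Since $A'$ is unconstrained, $U_R$ has a parametrization of degree three. The matrix $\mathbf 1_RA'$ is a sum of $\lceil n_0/r\rceil\le2/\eta$ matrices of rank at most $r$. So $U_R$ lies in a translate of the sum of that many copies of $V_{r,s}$, and it is a $(3,2d/\eta)$-set.

The set $J$ is $b$-large for $U_R$, because $\mathbf 1_R$ preserves the coordinates in $J$ and does not increase the norm. By \eqref{eq:count} and \eqref{eq:sizes}, the number of possible sets $J$ is at most
$$
\binom n{n_0}\left(C\gamma^{-11}u^3\right)^j.
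$$
As $(r,s)\in\mathcal R$, we have $n\le d/r\le d/(\eta n_0)$. With $\theta=n_0/j\in(0,1]$, for which $\theta^{-2\theta}\le3$, we get
$$
\binom n{n_0}^{1/j}\le\Big(\frac{en}{n_0}\Big)^\theta\le\Big(\frac{ed}{\eta j^2}\Big)^\theta\theta^{-2\theta}\le C\gamma^{-4}\Big(1\vee\frac uk\Big)=C\gamma^{-4}\frac u\Lambda.
$$
This case therefore produces at most $(C\gamma^{-15}u^4/\Lambda)^j$ sets.

\smallskip
\emph{Case 2: a set $I_0\subset I$ of size $k$ lies in non-influential rows.} Then $\|P\mathbf e_i\|^2\le\eta$ for $i\in I_0$. For a subset $I'\subset I_0$ of size $\ell$, put
$$
Z=\sum_{i\in I_0}\operatorname{sign}(x_i)\mathbf e_i,\qquad
Z'=\frac k\ell\sum_{i\in I'}\operatorname{sign}(x_i)\mathbf e_i.
$$
If $I'$ is uniformly distributed, then $PZ'$ has mean $PZ$. Sampling without replacement has no larger variance than sampling with replacement, so the mean of $\|PZ'-PZ\|^2$ is at most $k^2\eta/\ell=\gamma k/4$. Fix $I'$ such that $\|PZ'-PZ\|\le\sqrt{\gamma k}/2$.

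Consider the orthogonal sum $\mathcal U=\{Pv:v\in\R^N\}\oplus\R(M_0-PM_0)$. It contains $x$, since $PM=M$. The orthogonal projection of $Z$ on $\mathcal U$ has the form $y_0=PZ+c(M_0-PM_0)$ with $c\in\R$, and
$$
\|y_0\|\ge\langle Z,x\rangle\ge k\sqrt b=\sqrt{\gamma k}.
$$
The vector $y=PZ'+c(M_0-PM_0)$ belongs to $\mathcal U$ and satisfies $\|y-y_0\|\le\|y_0\|/2$. Hence $\langle Z,y\rangle=\langle y_0,y\rangle\ge\|y_0\|^2/2$ and $0<\|y\|\le3\|y_0\|/2$. For $z=y/\|y\|$, this gives
$$
\sum_{i\in I_0}|z_i|\ge\langle Z,z\rangle\ge\sqrt{\gamma k}/3.
$$
The positions with $z_i^2<b/36$ contribute at most $\sqrt{\gamma k}/6$ to this sum. By Cauchy--Schwarz, there are at least $\gamma k/36$ other positions in $I_0$. So $I_0$ contains a set $J$ of size $j$ that is $(b/36)$-large for
$$
U_{Z'}=\{GZ'+G'M_0+c'M_0:\ G,G'\in\R^{n\times n}\text{ of rank at most }r,\ c'\in\R\}.
$$
This set has a parametrization of degree two with $4nr+1\le5d$ parameters, and it depends on $x$ only through $Z'$.

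The vector $Z'$ is determined by $\ell$ signs and by $I'$, which is $b$-large for $V$. By \eqref{eq:count}, \eqref{eq:sizes} and $\ell\le j/4$, the number of possible $Z'$ is at most $(C\gamma^{-6}u^4)^\ell\le(C\gamma^{-3/2}u)^j$. For each of them, \eqref{eq:count} leaves at most $(C\gamma^{-4}u^2)^j$ sets $J$. This case therefore produces at most $(C\gamma^{-6}u^3)^j$ sets.

\smallskip
Let $\mathcal F$ collect the sets from both cases. Since $u^3\le u^4/\Lambda$, it has the stated size.
\end{proof}

\noindent{\bf Step 4: order statistics.} Let $a_l(x)$ be the $l$-th largest of the numbers $|\xi_ix_i|$, with $a_l(x)=0$ for $l>N$.

\begin{lemma}\label{lem:order}
There is an absolute constant $C_1\ge1$ with the following property. Assume $(\mathrm M_\nu)$ with $2\le\nu\le8$. Let $(r,s)\in\mathcal R$, $d=d_{r,s}$ and $V=V_{r,s}-M_0$. For an integer $k\ge144^2$, put $u_k=1\vee(d/k)$ and $\Lambda_k=k\wedge u_k$. With probability at least $1-2e^{-\sqrt k}$,
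$$
\sup_{x\in\Sp(V)}a_{4k}(x)\le C_1\Lambda_k^{-(\nu-2)/(36\nu)}\,u_k^{4/\nu}\,k^{-1/2}.
$$
\end{lemma}

\begin{proof}
Put $\gamma=\Lambda_k^{-1/18}$ and $\beta=C_1\gamma^{(\nu-2)/(2\nu)}u_k^{4/\nu}$, so that the claimed bound is $\beta/\sqrt k$. Note that $\gamma k\ge\sqrt k\ge144$. Given $x\in\Sp(V)$, divide the positions with $|\xi_ix_i|>\beta/\sqrt k$ into three groups.

The first group has $x_i^2>1/k$. It contains fewer than $k$ positions.

The second group has $x_i^2\le\gamma/k$. If it contains $k$ positions for some $x$, then $\Theta_{k,\gamma}(V)>(\beta^\nu k^{-\nu/2})^k$. By \eqref{eq:prod}, Markov's inequality and $H_V(k)\le(2eu_k)^{4k}$, this has probability at most $(16e^5/C_1^\nu)^k$. For large $C_1$, that is at most $e^{-k}$.

The third group has $\gamma/k<x_i^2\le1/k$. It is empty if $k\ge d$, since then $\gamma=1$. Suppose that $k<d$ and that it contains $2k$ positions for some $x$. They form a $(\gamma/k)$-large set on which $|\xi_i|>\beta$. By Lemma~\ref{lem:family}, some $J\in\mathcal F$ has $|\xi_J|>\beta^j$. Since $\beta^\nu\ge C_1^2\gamma^3u_k^4$, the probability of this event is at most
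$$
|\mathcal F|\beta^{-\nu j}\le\Big(\frac{C\gamma^{-18}}{C_1^2\Lambda_k}\Big)^j=\Big(\frac C{C_1^2}\Big)^j\le e^{-36j}\le e^{-\gamma k}\le e^{-\sqrt k},
$$
again for large $C_1$.

Outside these two events, the three groups together have fewer than $4k$ positions, for every $x$.
\end{proof}

These bounds can be summed without loss: for $2\le\nu\le8$,
\begin{equation}\label{eq:sum}
\sum_{k\le d}\Lambda_k^{-(\nu-2)/(36\nu)}(d/k)^{4/\nu}k^{-1/2}\le C_\nu d^{4/\nu}.
\end{equation}
For $\nu<8$ this holds because $4/\nu+1/2>1$. For $\nu=8$, the left-hand side is at most
$$
\sqrt d\,\sum_{k\le d}\frac{k^{-1/48}+(k/d)^{1/48}}k\le C\sqrt d.
$$

\noindent{\bf Step 5: conclusion.} The affine space $\mathcal L-M_0$ contains every $V_{r,s}-M_0$, and its Hilbert function is at most $\binom{D+k}k\le(2D)^k$. Apply \eqref{eq:prod} to it with $\gamma=1$ and $k=1,2$, and note that $a_k(x)^{\nu k}\le\Theta_{k,1}(\mathcal L-M_0)$. With probability at least $1-\delta/2$, all $x\in\Sp(\mathcal L-M_0)$ satisfy
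\begin{equation}\label{eq:top}
a_1(x)\le CD^{1/\nu}\delta^{-1/\nu},\qquad a_2(x)\le CD^{1/\nu}\delta^{-1/(2\nu)}.
\end{equation}

For $(r,s)\in\mathcal R$, put $d=d_{r,s}$, $k_0=\lceil C_2\log^2(ers/\delta)\rceil$ and $K=d\vee k_0$. Choose the absolute constant $C_2$ so that
$$
k_0\ge144^2\qquad\text{and}\qquad3\sum_{k\ge k_0}e^{-\sqrt k}\le\frac\delta{6r^2s^2}.
$$
Apply Lemma~\ref{lem:trunc} to $V_{r,s}-M_0$ with this $K$. Apply Lemma~\ref{lem:order}, with moment exponent $\nu\wedge8$, for each $k_0\le k\le K$. Summed over all $(r,s)\in\mathcal R$, the failure probabilities are at most $(\pi^2/6)^2\delta/6\le\delta/2$. We work on the event, of probability at least $1-\delta$, where all these bounds and \eqref{eq:top} hold.

Let $x\in\Sp(V_{r,s}-M_0)$ and $\rho=\sqrt K/C_1$. Since $K\ge d$, Lemma~\ref{lem:order} gives $a_{4K}(x)\le1/\rho$. Hence
\begin{align*}
\langle E,x\rangle&\le\sum_i\min(\xi_ix_i,1/\rho)+\sum_{l<4K}a_l(x)\\
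&\le36C_1\big(\sqrt d+\sqrt{k_0}\big)+a_1(x)+4k_0a_2(x)+4\sum_{k_0\le k<K}a_{4k}(x).
\end{align*}
The last sum is empty unless $K=d$. By \eqref{eq:sum}, it is at most $C_\nu d^{4/(\nu\wedge8)}=C_\nu d^{\omega/2}$. For the other terms, put $w=(rs)\vee\delta^{-1}$, so that $k_0\le C_\nu w^{1/(2\nu)}$. By \eqref{eq:top} and Lemma~\ref{lem:R},
$$
\sqrt{k_0}+a_1(x)+4k_0a_2(x)\le C_\nu(Dw)^{1/\nu}\le C_\nu\left\{d^{4/\nu}+(D/\delta)^{1/\nu}\right\}.
$$
Both $\sqrt d$ and $d^{4/\nu}$ are at most $d^{\omega/2}$. Thus $W_{r,s}(M_0)\le C_\nu\{d^{\omega/2}+(D/\delta)^{1/\nu}\}$, and squaring proves part (a).

\subsection{Proof of Theorem~\ref{th:noise}(b)}

For $y\in\R$ and $v>0$ we have $y^{2k}\le(2k/(ev))^{2k}e^{v|y|}$. With $v=\sqrt{2k}$, assumption (G) gives $\E\langle E,x\rangle^{2k}\le2(2k/e)^k$ for unit $x$. Let $d=d_{r,s}$. The binomial theorem gives $\binom{d+4k}d\le9^d(9/8)^{4k}$. By Lemmas~\ref{lem:hilbert} and~\ref{lem:sup} and Markov's inequality,
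$$
\P\left(W_{r,s}(M_0)^2>4k\right)\le2\cdot9^dc_0^k,\qquad c_0=\frac{(9/8)^4}{2e}.
$$
Here $c_0<1/e$ and $9c_0^3<0.231$. For $k=\lceil3d+\log(1/\delta)\rceil$, the probability is thus at most $2\delta(0.231)^d$. At most $2j-1$ pairs of $\mathcal R$ have $r\vee s=j$, and each of them has $d\ge j$. Since $2\sum_{j\ge1}(2j-1)(0.231)^j<1$ and $16k\le48d+16\log(e/\delta)$, a union bound completes the proof.

\subsection{Proofs of Proposition~\ref{prop:dim} and Corollary~\ref{cor:fixed}}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
The Jacobian of \eqref{eq:Phi} has one block of columns for $(A_1,A_2)$ and one for $(B_1,B_2)$. Its rank lies between the maximum and the sum of their ranks. For fixed $B$, the maximal rank of the first block is the dimension of $\{AZ:\rank A\le r\}$, where $Z=[X_1B\cdots X_TB]$. This set is linearly isomorphic to the set of matrices of size $n\times\rank Z$ and rank at most $r$. Maximizing over $B$ gives $g(r;n,\alpha_s)$. The second block is treated symmetrically. If $T=1$, singular value decompositions show that $V_{r,s}$ consists of all $n\times p$ matrices of rank at most $r\wedge s\wedge\rank X_1$.
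\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $M_0\in\overline V_{r,s}$ attain $\B_{r,s}$, and put $y=\|\hat M_{r,s}-M^*\|$. Expanding $\|Y-\hat M_{r,s}\|^2\le\|Y-M_0\|^2$ gives
$$
y^2-\B_{r,s}\le2\langle E,\hat M_{r,s}-M_0\rangle\le2W_{r,s}(M_0)\big(y+\sqrt{\B_{r,s}}\big).
$$
Hence $y\le\sqrt{\B_{r,s}}+2W_{r,s}(M_0)$, and Theorem~\ref{th:noise} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Put $\operatorname{pen}(F)=\lambda d(F)^\omega$ and $L(F)=\|Y-F\|^2+\operatorname{pen}(F)$. By the parallelogram identity, the criterion \eqref{eq:crit} equals
$$
\tfrac12L(F)+\tfrac12L(G)-\tfrac18\|F-G\|^2.
$$
Let $M_0\in\bigcup_{r,s}\overline V_{r,s}$. Compare $(\hat F,\hat G)$ with $(\hat F,M_0)$ and with $(M_0,\hat G)$, and add the two inequalities. This gives
$$
\tfrac12L(\hat F)+\tfrac12L(\hat G)-\tfrac14\|\hat F-\hat G\|^2\le L(M_0)-\tfrac18\|\hat F-M_0\|^2-\tfrac18\|\hat G-M_0\|^2.
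$$
The left-hand side is $\|Y-\hat M_\lambda\|^2+\frac12\{\operatorname{pen}(\hat F)+\operatorname{pen}(\hat G)\}$. Substituting $Y=M^*+E$, we obtain
$$
\|\hat M_\lambda-M^*\|^2\le\|M_0-M^*\|^2+\operatorname{pen}(M_0)+\psi(\hat F)+\psi(\hat G),
$$
where $\psi(F)=\langle E,F-M_0\rangle-\frac18\|F-M_0\|^2-\frac12\operatorname{pen}(F)$. If $(r,s)$ attains $d(F)$, the inequality $Wy-y^2/8\le2W^2$ shows that $\psi(F)\le2W_{r,s}(M_0)^2-\frac12\lambda d_{r,s}^{\,\omega}$. Therefore, for every $\lambda\ge0$ and every outcome,
\begin{equation}\label{eq:det}
\|\hat M_\lambda-M^*\|^2\le\|M_0-M^*\|^2+\lambda d(M_0)^\omega+\max_{r,s}\left\{4W_{r,s}(M_0)^2-\lambda d_{r,s}^{\,\omega}\right\}.
\end{equation}

Choose a pair attaining the minimum in the theorem, and let $M_0$ attain $\B_{r,s}$ for that pair. This $M_0$ is deterministic, so Theorem~\ref{th:noise} and \eqref{eq:det} give both deviation bounds. The predictor does not depend on $\delta$. Integrating the quantile bound in (a), with $\int_0^1\delta^{-2/\nu}d\delta=\nu/(\nu-2)$, and using \eqref{eq:D} gives the bound in expectation.

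\subsection{Proof of Theorem~\ref{th:data}}

The conditional variances $v_i$ in \eqref{eq:var} lie in $[\vartheta\sigma^2,\sigma^2]$, and the martingale sum $\sum_i(\xi_i^2-v_i)$ has variance at most $N\sigma^4$. By Chebyshev's inequality, $\vartheta\sigma^2N/2\le\|E\|^2\le2\sigma^2N$ with probability at least $1-4/(\vartheta^2N)$. By Theorem~\ref{th:noise}(a) at $M_0=M^*$, we have $W_{\bar r,\bar s}(M^*)^2\le\vartheta\sigma^2N/4$ with probability at least $1-\delta$. On these two events, every $M\in\overline V_{\bar r,\bar s}$ satisfies
\begin{align*}
\|Y-M\|^2&=\|E\|^2-2\langle E,M-M^*\rangle+\|M-M^*\|^2\\
&\ge\|E\|^2-W_{\bar r,\bar s}(M^*)^2\ge\vartheta\sigma^2N/4.
\end{align*}
Also $\|Y-\hat M_{\bar r,\bar s}\|^2\le2\B_{r,s}+2\|E\|^2$ for $r\le\bar r$ and $s\le\bar s$. Hence
$$
\sigma^2\le\hat\sigma^2\le\frac{8\B_{r,s}}{\vartheta N}+\frac{16\sigma^2}\vartheta.
$$
Now let $(r,s)$ attain the minimum in the statement, and let $M_0$ attain $\B_{r,s}$. Apply \eqref{eq:det} with $\lambda=\hat\lambda$, and Theorem~\ref{th:noise}(a) at this $M_0$, at a further cost $\delta$ in probability. The lower bound on $\hat\sigma^2$ controls the maximum in \eqref{eq:det}, and the upper bound controls $\hat\lambda d(M_0)$. This gives the result.

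\subsection{Proofs of results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) We use a standard local Bayes argument. Let the differential $\Phi'(\theta_0)$ of \eqref{eq:Phi} have rank $d=d_{r,s}$, with range $L$, and let $G$ be a linear right inverse of it on $L$. For $v\in L$ and $a>0$, put $M_a(v)=a\Phi(\theta_0+Gv/a)$. This point belongs to the cone $V_{r,s}$, and $M_a(v)-a\Phi(\theta_0)\to v$ as $a\to\infty$.

Draw $v$ from $\mathcal N(0,b^2I_L)$. Compare the experiment with mean $M_a(v)$ to the linear experiment with mean $a\Phi(\theta_0)+v$. By dominated convergence, the total variation distance between the two joint laws of $(v,Y)$ tends to 0. In the linear experiment, the posterior of $v$ is Gaussian on $L$ with covariance $\sigma_b^2I_L$, where $\sigma_b^2=\sigma^2b^2/(\sigma^2+b^2)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. So, in the first experiment, for every $y>0$,
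$$
\liminf_{a\to\infty}\P\left(\|\hat M-M_a(v)\|^2>y\right)\ge\P(\sigma_b^2\chi_d^2>y).
$$
Integrate in $y$ and apply Fatou's lemma. The maximal risk is at least $\sigma_b^2d$, and we let $b\to\infty$.

(b) Put $\varepsilon=4\delta/N$ and $a=\sigma\varepsilon^{-1/\nu}$. Let the entries of $E$ be independent, equal to $a$ or $-a$ with probability $\varepsilon/2$ each, and 0 otherwise. Then $(\mathrm M_\nu)$ holds and $(1-\varepsilon)^N\ge1/2$. The set $V_{1,1}$ contains 0 and every $a\mathbf e_i$.

Suppose that $\|\hat M(a\mathbf e_i)-a\mathbf e_i\|\ge a/2$ for some $i$. Under $M^*=a\mathbf e_i$, the loss is then at least $a^2/4$ on the event $\{E=0\}$, which has probability at least $1/2$. Otherwise $\|\hat M(a\mathbf e_i)\|>a/2$ for every $i$. Under $M^*=0$, the loss then exceeds $a^2/4$ whenever $E\in\{a\mathbf e_1,\ldots,a\mathbf e_N\}$. This event has probability $N(\varepsilon/2)(1-\varepsilon)^{N-1}\ge\delta$. Since $D=N$, the claim follows.
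\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bounds follow from Theorem~\ref{th:main}(a) with $\lambda=\Gamma_\nu\sigma^2$. Independent $\mathcal N(0,\sigma^2/\nu)$ entries satisfy $(\mathrm M_\nu)$, so Theorem~\ref{th:lower}(a) gives the first lower bound. For the second, use Theorem~\ref{th:lower}(b) with $\delta=1/8$ and $D=n^4\ge(d_{1,1}/4)^4$. Finally, $d_{1,1}=4n-3$ is unbounded, so $d_{1,1}^{8/\nu}/d_{1,1}$ is unbounded when $\nu<8$.
\end{proof}

\end{document}
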